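# Exact Phase Transitions of SIMR and SAVE When the Number of Predictors Is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Yang showed that Sliced Inverse Moment Regression (SIMR), which does not center the second moments within slices, targets the same subspace as Sliced Average Variance Estimate (SAVE), which does. We ask whether the two methods remain interchangeable when $p/n\to c>0$. For normal predictors and an arbitrary link, we find the limiting spectrum of both sample matrices, all outlying eigenvalues, and the limiting correlations between the estimated and the true predictors. The two bulks coincide, but the outliers do not. SIMR never has an eigenvalue below the bulk. In the linear model with $H$ slices, the leading SAVE directions are asymptotically orthogonal to the truth once $c\ge 1/(H-1)$, even without noise, and the truth can reappear among the *smallest* eigenvalues. SIMR tolerates $c$ of order $H^{-1/2}$. We also find the unique SIMR weight that produces no outlier under independence and produces one for every nonzero sliced inverse mean. It depends only on $c$ and $H$.

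## 1. Introduction

Consider a univariate response $y$ and a $p$-dimensional predictor $\mathbf x$, with standardized version $\mathbf z=\Sigma_{\mathbf x}^{-1/2}(\mathbf x-\mu_{\mathbf x})$. Dimension reduction looks for a $p\times d$ matrix $\gamma$ such that $y$ and $\mathbf z$ are independent given $\gamma'\mathbf z$. Inverse regression methods slice the data by $y$, form a candidate matrix from the slice moments of $\mathbf z$, and estimate $\mathrm{Span}\{\gamma\}$ by its leading eigenvectors.

Sliced Inverse Regression (SIR; Li, 1991) uses the slice means, and SAVE (Cook and Weisberg, 1991) uses the slice covariances. Ye and Yang (2010) used the uncentered second moments instead. They combined the resulting matrix $M_{\mathbf{zz}'|y}$ with the SIR matrix through a weight $\alpha$, and called the method SIMR. They proved that SIMR and SAVE have the same population span. Their simulations nevertheless favored SIMR, which they attributed to the freedom in choosing $\alpha$. This leaves a question about the other ingredient of their method: *what is gained by not centering?*

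For fixed $p$, Li and Zhu (2007) showed that SAVE is biased when slices are small. Lin, Zhao and Liu (2018) showed that SIR is consistent exactly when $p/n\to0$. For $p/n\to c$, exact thresholds are known for matrices of the form $\sum_iT(y_i)\mathbf z_i\mathbf z_i'$, with a given transformation $T$ and known standardization (Lu and Li, 2020; Mondelli and Montanari, 2019), and for their multi-index versions (Kovačević, Zhang and Mondelli, 2025; Defilippis et al., 2025). Damian, Lee and Bruna (2025) analyze a link-free estimator up to constant factors in the sample size. With two slices and equal slice means, our problem is essentially that of a spiked Fisher matrix (Wang and Yao, 2017). With more slices, SIMR and SAVE are sums of squares of noncommuting matrices, coupled by the sample standardization. We know of no exact limit for their eigenvectors.

This article derives those limits. Section 2 fixes the setting. Section 3 reduces both methods to a deterministic matrix of fixed size. Section 4 compares them and determines a critical weight $\alpha_*$. Section 5 works out a linear model, and Section 6 discusses the scope of the results. Proofs are in the Appendix.

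The proofs use linearization and determinant ratios, as in Benaych-Georges and Nadakuditi (2011) and Belinschi, Bercovici and Capitaine (2021). They also use a matrix-valued form of the equivalence between random projection and ridge regularization (LeJeune et al., 2024).

## 2. Dimension Reduction Context

### 2.1 Model and Slices

We assume that $\mathbf x$ is normal with unknown mean and unknown nonsingular covariance. The columns of $\gamma$ are orthonormal, $u=\gamma'\mathbf z$, and $y$ is independent of $\mathbf z$ given $u$. The law of $(u,y)$ is fixed and $y$ has a continuous distribution. Nothing else is assumed about the link.

An i.i.d. sample of size $n$ is sorted by $y$ and divided into $H\ge2$ slices of equal size. Both $H$ and $d$ are fixed, and
$$p/n\to c\in(0,\,1-1/H).$$
In particular, $p$ may exceed the slice size when $H\ge3$. We write $q=H-1$, and "ave" for the average over $h=1,\dots,H$.

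Let $\tilde y$ be the slice indicator based on population quantiles. Define
$$\mu_h=\mathrm E(u\mid\tilde y=h),\qquad S_h=\mathrm E(uu'\mid\tilde y=h),\qquad C_h=S_h-\mu_h\mu_h'.$$

### 2.2 Candidate Matrices

In the coordinates $u$, the sliced population versions of $M_{\rm SIR}$, $M_{\mathbf{zz}'|y}$ and the SAVE matrix are
$$M_1=\mathrm{ave}\,\mu_h\mu_h',\qquad M_2=\mathrm{ave}\,(S_h-I)^2,\qquad M_{\rm SAVE}=\mathrm{ave}\,(C_h-I)^2 .$$
The $p\times p$ sample versions $\hat M_1$, $\hat M_2$ and $\hat M_{\rm SAVE}$ are computed from the sample-standardized predictors $\hat{\mathbf z}_i$, with divisors $n$ and $n/H$. For $\alpha\in[0,1)$ we rescale the SIMR matrix $\alpha\hat M_1+(1-\alpha)\hat M_2$ to
$$\hat M_{\rm SIMR}=\hat M_2+\rho\hat M_1,\qquad \rho=\alpha/(1-\alpha).$$

Let $\hat M$ be either $\hat M_{\rm SIMR}$ or $\hat M_{\rm SAVE}$, with eigenvalues $\hat\lambda_j$ and orthonormal eigenvectors $\hat\gamma_j$. Let $r_j\in\mathbb R^d$ contain the sample correlations of $\hat\gamma_j'\hat{\mathbf z}$ with the components of the sample-standardized $u$. Then $\sum_jr_jr_j'=I_d$. Let $\nu_n$ be the matrix-valued measure that puts mass $r_jr_j'$ at $\hat\lambda_j$. It records where the true predictors lie in the spectrum.

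## 3. Limiting Spectra of the Candidate Matrices

### 3.1 A Matrix of Fixed Size

Put
$$\kappa=\frac c{1-c},\qquad \zeta_*=\sqrt{\frac{q-c}{1-c}},\qquad \lambda_\pm=c\left(\sqrt{q-c}\pm\sqrt{1-c}\right)^2 .$$
We call $[\lambda_-,\lambda_+]$ the *bulk*. Our assumptions give $\zeta_*\ge1$ and $\zeta_*>\kappa$. The Cauchy–Schwarz inequality gives
$$\lambda_+\le q,\qquad |\lambda_\pm-cq|\le3c\sqrt q. \tag{1}$$

The map
$$\lambda=c(1-c)(1+\zeta)(1+\zeta_*^2/\zeta)$$
takes $\{|\zeta|>\zeta_*\}$ conformally onto the complement of the bulk in $\mathbb C$, and takes $\pm\zeta_*$ to $\lambda_\pm$. We use $\lambda$ and $\zeta$ interchangeably as arguments. The functions
$$g=c(1+1/\zeta),\qquad \delta=(1-c)(\zeta-\kappa)(1+1/\zeta)$$
do not vanish for $|\zeta|>\zeta_*$, and they satisfy
$$\lambda=qg+c\delta,\qquad 1-g=\frac{\delta}{1+\zeta},\qquad \delta+g=(1-c)(1+\zeta). \tag{2}$$

Choose contrasts $w_h=(w_{h1},\dots,w_{hq})'$ with $\mathrm{ave}\,w_h=0$ and $\mathrm{ave}\,w_hw_h'=I_q$. Then $|w_h|^2=q$.

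Let $\mathcal W$ be the space of mean-zero random variables that are affine in $u$ within each slice, with the $L^2$ inner product. Its dimension is $H(d+1)-1$. On $\mathcal W$, let $P$ be the projection onto the span of $u_1,\dots,u_d$, and let $\Pi\phi=\mathrm E(\phi\mid\tilde y)$. Write $P^\perp=I-P$ and $\Pi^\perp=I-\Pi$. Each method determines symmetric operators $T_0,\dots,T_q$ on $\mathcal W$:

| Method | $T_0$ | $T_k\phi$, for $k=1,\dots,q$ |
|---|---|---|
| SIMR | $\rho\Pi$ | $w_{\tilde yk}\phi-\mathrm E(w_{\tilde yk}\phi)$ |
| SAVE | $\Pi(P+cP^\perp)\Pi$ | $w_{\tilde yk}\Pi^\perp\phi$ |

Define
$$K(\lambda)=\lambda I+(1-c)\delta P^\perp-T_0-\sum_{k=1}^qT_k(P+gP^\perp)T_k. \tag{3}$$
This matrix depends on the link only through the $\mu_h$ and $S_h$. For an operator $A$ on $\mathcal W$, let $[A]_u$ be the $d\times d$ matrix with entries $\langle u_i,Au_j\rangle$.

### 3.2 Eigenvalues and Eigenvectors

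**Theorem 1.** *For SIMR and for SAVE, the following hold, with convergence in probability.*

*(a) The empirical distribution of the eigenvalues converges to the law on the bulk with density*
$$\frac{q\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi c\,\lambda(q-\lambda)} .$$

*(b) Outside the bulk, $\det K$ has finitely many zeros, all real. A zero of multiplicity $k$ is the limit of exactly $k$ eigenvalues. The largest distance of any other eigenvalue from the bulk tends to zero. The number of zeros above the bulk equals the number of negative eigenvalues of $K(\lambda_+)$. The number below equals the number of positive eigenvalues of $K(\lambda_-)$.*

*(c) The measure $\nu_n$ converges weakly to the measure $\nu$ determined by*
$$\int\frac{\nu(dt)}{\lambda-t}=[K(\lambda)^{-1}]_u .$$
*It has no atom in the bulk. Consequently $\max|r_j|\to0$, where the maximum is over all eigenvalues not assigned to a zero in (b).*

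*(d) For any deterministic index $j=j_n$, the squared cosine of the angle between $\Sigma_{\mathbf x}^{1/2}\hat\Sigma_{\mathbf x}^{-1/2}\hat\gamma_j$ and $\mathrm{Span}\{\gamma\}$ is*
$$\frac{(1-c)|r_j|^2}{1-c|r_j|^2}+o_p(1).$$

The law in (a) is a rescaled Wachter (1980) law. We call the zeros in (b) *upper* and *lower outliers*. An outlier is *informative* if it is an atom of $\nu$. By (c) and (d), only informative outliers yield directions that are asymptotically correlated with the truth.

The mean of $\nu$ already shows the effect of centering.

**Proposition 1.** *The matrix $\int t\,\nu(dt)-cqI$ equals*
$$(1-c)M_2+(\rho-c)M_1\quad\text{for SIMR},\qquad (1-c)M_{\rm SAVE}-c(H-2)M_1\quad\text{for SAVE}.$$

The irrelevant predictors inflate every direction by about $cq$. Centering within slices removes part of that inflation, but only in directions where the slice means vary. SAVE therefore gives the SIR matrix a *negative* weight, which grows with the number of slices.

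## 4. SIMR versus SAVE

### 4.1 Outliers of SIMR

**Theorem 2.** *For every link and every $\alpha\in[0,1)$, SIMR has no lower outlier. If*
$$(1-c)M_2+(\rho-c)M_1>3c\sqrt q\,I,$$
*then $\nu((\lambda_+,\infty))$ is positive definite. Thus every direction of $\mathrm{Span}\{\gamma\}$ is correlated with the eigenvectors of the upper outliers.*

### 4.2 Choosing $\alpha$

Ye and Yang select $\alpha$ from the data, having observed that no fixed combination always wins. If the criterion is separation from the bulk, one weight serves for all links. Define
$$\rho_*=1-c+\sqrt{(1-c)(H-1-c)},\qquad \alpha_*=\frac{\rho_*}{1+\rho_*}.$$

**Theorem 3.** *(a) If $y$ is independent of $\mathbf x$, then SIMR$_\alpha$ has no outlier for $\alpha\le\alpha_*$. For $\alpha>\alpha_*$ it has an upper outlier of multiplicity $H-1$.*

*(b) If $M_1\neq0$, then SIMR$_{\alpha_*}$ has an upper outlier. For each $\alpha<\alpha_*$ there is a linear model with $M_1\ne0$ in which SIMR$_\alpha$ has none.*

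*(c) If $M_1=0$, then $\nu$ is the same for SAVE and for all SIMR$_\alpha$.*

*In particular, SIMR$_{\alpha_*}$ has an upper outlier whenever SAVE or any SIMR$_\alpha$ has an informative outlier.*

As $c\to0$, the weight $\alpha_*$ tends to $2/3$, $3/4$ and $4/5$ for $H=2$, $5$ and $10$, respectively.

### 4.3 Outliers of SAVE

For SAVE, (3) reduces to a $d\times d$ expression. Put $R=(qg-c)I-(1-c)M_1$, and define the rational functions
$$m(\zeta)=\zeta I+M_1-\left[\mathrm{ave}\,\{(1+\zeta)I-C_h\}^{-1}\right]^{-1},\qquad \Psi(\zeta)=m(\zeta)-M_1R(\delta I+R)^{-1}.$$

**Theorem 4.** *(a) For SAVE,*
$$[K^{-1}]_u=\frac{(I+\Psi)(\kappa I-\Psi)^{-1}}{(1-c)\delta}.$$
*When $d=1$, the informative outliers correspond exactly to the roots of $\Psi(\zeta)=\kappa$ with $|\zeta|>\zeta_*$. The limiting squared correlation at such an outlier is*
$$\nu(\{\lambda\})=\frac{\kappa\,(1-\zeta_*^2/\zeta^2)}{-\delta\;d\Psi/d\zeta}. \tag{4}$$

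*(b) Suppose that $C_h\le I$ for every $h$ and that $c\ge1/(H-1)$. Then SAVE has no upper outlier, so $r_j\to0$ for any fixed number of its leading eigenvectors.*

*(c) If, in addition to the conditions of (b), $(cq-1)\|M_1\|>3c\sqrt q$, then SAVE has an informative lower outlier.*

The condition $C_h\le I$ holds for $y=f(u+\varepsilon)$ when $f$ is strictly monotone and the independent error $\varepsilon$ is zero or has a log-concave density. In that case $\Pr(\tilde y=h\mid u)$ is log-concave in $u$. Multiplying a standard normal density by a log-concave function gives a law with variance at most one (Brascamp and Lieb, 1976).

With many slices, the two methods move the entire signal to opposite ends of the spectrum. The limits in the next statement are taken after $n\to\infty$.

**Corollary 1.** *Let $d=1$, $\mathrm{Var}\{\mathrm E(u\mid y)\}>0$, and $C_h\le1$ for all $h$ and $H$. Fix $\alpha\in(0,1)$. Let $H\to\infty$ with $c\sqrt H\to0$ and $\liminf cH>1$. Then $\nu((\lambda_+,\infty))\to1$ for SIMR$_\alpha$, whereas $\nu((-\infty,\lambda_-))\to1$ for SAVE.*

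### 4.4 Symmetric Dependence

**Corollary 2.** *Let $d=1$, $M_1=0$ and $a=\max_hS_h-1$. For SAVE and every SIMR$_\alpha$, the informative outliers correspond to the roots $\zeta>\zeta_*$ of*
$$\mathrm{ave}\,\frac1{1+\zeta-S_h}=\frac1{\zeta-\kappa}.$$
*A root exists if $M_2>\kappa(\zeta_*+1)$, and none exists if $M_2\le\kappa(\zeta_*-a)$. For $H=2$, a root exists if and only if $M_2>\kappa$.*

The case $H=2$ agrees with the threshold of Wang and Yao (2017). Normal tails give $a=O(\log H)$, so for large $H$ the transition occurs at $c\sim M_2/\sqrt H$. The order $\sqrt q$ in Theorem 2 therefore cannot be improved.

With known link and covariance, the optimally transformed spectral estimator has its transition at $c=\mathrm E\{\mathrm E(u^2\mid y)-1\}^2$ (Mondelli and Montanari, 2019). For symmetric dependence, summing squares over many slices thus costs a factor asymptotic to $\sqrt H$ in sample size.

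## 5. A Worked Example

Take the noiseless linear model $y=z_1$ with $H=10$. The normal deciles give $M_1=0.959$, $M_2=1.405$ and $M_{\rm SAVE}=0.924$, so the population signal is strong for both methods. The numbers in this section are rounded evaluations of the formulas above, not simulation results. Theorem 4(a) gives three regimes for SAVE.

| $p/n$ | Position of the true predictor in the SAVE spectrum |
|---|---|
| below $0.061$ | upper outlier |
| $0.061$ to $0.227$ | spread over the bulk, uncorrelated with each eigenvector |
| $0.227$ to $0.9$ | lower outlier |

At $c=0.4$ the bulk is $[1.86,\,5.50]$. The smallest SAVE eigenvalue tends to $1.03$. By (4), its predictor has squared sample correlation $0.98$ with $z_1$, while the first SAVE predictor has limiting correlation zero.

For SIMR with $\alpha_*=0.74$, the mean of $\nu$ is $6.81$. This exceeds $\lambda_+$, so SIMR has an informative upper outlier.

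## 6. Discussion

Equality of population spans does not make SIMR and SAVE interchangeable. With uncentered moments, any eigenvalue that leaves the bulk moves upward, toward the end that the algorithm inspects. The directional regression matrix of Li and Wang (2007) also has no lower outlier, because after rescaling it is $\hat M_2$ plus a nonnegative definite matrix of bounded rank. Users of SAVE with many predictors should inspect both ends of the spectrum.

Proposition 1 also suggests a reading of Table 1 in Ye and Yang (2010). At $n=400$, the power to find the third direction falls from $0.399$ to $0.091$ for SAVE as $H$ goes from 5 to 15. For SIMR it falls only from $0.939$ to $0.860$. The direction that SAVE misses in their illustration is the linear one. Their $p=4$ is far from our regime, so this agreement is only qualitative.

Theorem 3 concerns the detection of dependence. It does not say that $\alpha_*$ minimizes the estimation angle, or that the number of outliers equals $d$. Nonnormal predictors, unequal slices and the fluctuations of the extreme eigenvalues are not treated here.

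## Appendix

Random limits are in probability. We use two published results.

**(F1)** The singular values of an $N\times p'$ standard normal matrix, $p'\le N$, lie in $[\sqrt N-\sqrt{p'}-t,\ \sqrt N+\sqrt{p'}+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F2)** A tuple of matrices converges *strongly* if the normalized trace and the norm of every polynomial in it converge to those of a tuple in a $C^*$-algebra with a faithful trace. If deterministic real symmetric matrices converge strongly, then almost surely they do so jointly with a normalized Gaussian orthogonal ensemble (GOE) matrix (Fan, Sun and Wang, 2021).

By polynomial approximation, strong convergence extends to continuous functions of self-adjoint polynomials. Hence the spectrum of such a matrix eventually lies in any neighborhood of the support of its limiting law.

Define the $H\times H$ matrices, indexed by $0,\dots,q$,
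$$L_h=\begin{pmatrix}\lambda&w_h'\\ w_h&I_q\end{pmatrix},\qquad \Omega=\begin{pmatrix}(1-c)\delta&0\\0&(g^{-1}-1)I_q\end{pmatrix}.$$
Both are positive definite for real $\lambda>q$. By (2),
$$(L_h+\Omega)^{-1}=\frac1\delta\begin{pmatrix}1&-gw_h'\\-gw_h&g\delta I+g^2w_hw_h'\end{pmatrix},\qquad \mathrm{ave}\,(L_h+\Omega)^{-1}=(1-c)\Omega^{-1}. \tag{5}$$
For a matrix partitioned into $H\times H$ square blocks, let $\mathrm{btr}$ denote the matrix of traces of its blocks.

**Lemma 1.** *Let $v_1,\dots,v_N$ be independent $N(0,I_{p'})$ vectors with $p'/N\to c$. Give them labels $h(i)$, with each label used $N/H$ times. Put*
$$V=\sum_iv_iv_i',\qquad M_0=\sum_{k=1}^q\Big(V^{-1/2}\sum_iw_{h(i)k}v_iv_i'\,V^{-1/2}\Big)^2,\qquad \mathcal N=\sum_iL_{h(i)}\otimes v_iv_i'.$$
*Then $\mathrm{btr}\,\mathcal N^{-1}\to\Omega^{-1}$ for real $\lambda>q$. The eigenvalues of $M_0$ have the limiting law in Theorem 1(a), and their largest distance from the bulk tends to zero.*

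**Proof of Lemma 1:** Fix $\lambda>q$, and let $\mathcal N_i$ be $\mathcal N$ without its $i$th term. By (F1), with probability tending to one, all eigenvalues of $\mathcal N/N$ and of every $\mathcal N_i/N$ lie in a fixed compact subset of $(0,\infty)$. Thus $G=\mathrm{btr}\,\mathcal N^{-1}$ lies in a fixed compact set of positive definite matrices.

Put $G_i=(I\otimes v_i')\mathcal N_i^{-1}(I\otimes v_i)$. Each entry is a normal quadratic form in an independent matrix of norm $O(1/N)$. Also, $\mathcal N_i^{-1}-\mathcal N^{-1}$ has rank at most $H$ and norm $O(1/N)$. Exponential concentration of quadratic forms therefore gives $\max_i\|G_i-G\|\to0$. Woodbury's identity gives
$$(I\otimes v_i')\mathcal N^{-1}(I\otimes v_i)=(L_{h(i)}+G_i^{-1})^{-1}. \tag{6}$$
Applying $\mathrm{btr}$ to $\mathcal N\mathcal N^{-1}=I$ now yields
$$\mathrm{ave}\,L_h(L_h+G^{-1})^{-1}=cI+o_p(1).$$

The equation $\mathrm{ave}\,L_h(L_h+A)^{-1}=cI$ says that $A$ is a fixed point of
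$$\Phi(A)=(1-c)\{\mathrm{ave}\,(L_h+A)^{-1}\}^{-1}.$$
This map is monotone on positive definite matrices, and $\Phi(tA)<t\Phi(A)$ for $t>1$. Given two positive definite fixed points, let $t$ be least such that $A_1\le tA_2$. If $t>1$, then $A_1\le\Phi(tA_2)<tA_2$, a contradiction. By symmetry the fixed point is unique. It equals $\Omega$ by (5), and compactness gives $G\to\Omega^{-1}$.

A Schur complement shows that $(\lambda-M_0)^{-1}=V^{1/2}(\mathcal N^{-1})_{00}V^{1/2}$. This is positive definite for all $\lambda>q$, so the spectrum of $M_0$ lies in $[0,q]$. Summing the $(0,0)$ entries of (6) gives
$$p'^{-1}\mathrm{tr}(\lambda-M_0)^{-1}\to 1/(c\delta).$$
The limit is analytic off the bulk. On the circle $|\zeta|=\zeta_*$ we have
$$\lambda=c(1-c)|1+\zeta|^2,\qquad q-\lambda=(1-c)^2|\zeta-\kappa|^2,$$
$$\mathrm{Im}\,\delta=q\,\mathrm{Im}\,\zeta/\zeta_*^2,\qquad 2c(1-c)|\mathrm{Im}\,\zeta|=\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}.$$
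Stieltjes inversion gives the stated density. There is no singular part, since $1/\delta$ is bounded except for a singularity of order $|\lambda|^{-1/2}$ at zero when $q=1$.

Finally, realize the matrix $X$ with rows $v_i'$, up to scale, as an off-diagonal block of a GOE matrix of size $N+p'$. The coordinate projections onto the $H$ groups of rows and onto the last $p'$ coordinates converge strongly. By (F1), the projection $P_0$ onto the column space of $X$ is eventually a fixed continuous function of $XX'/N$. Let $W_k=\mathrm{diag}(w_{h(i)k})$, padded with zeros. The matrix
$$\sum_k(P_0W_kP_0)^2+\lambda_+(I-P_0)$$
has the eigenvalues of $M_0$, together with $\lambda_+$. Its limiting law is supported on the bulk, so (F2) proves the last assertion. ∎

**Proof of Theorem 1:**

*Step 1: a common form.* Let $Q$ have rows $\hat{\mathbf z}_i'/\sqrt n$. Let $W_k$ be the $n\times n$ diagonal matrix equal to $w_{hk}$ on slice $h$. Let $\hat\Pi$ project onto the vectors that are constant within slices. For any symmetric matrices $A_h$,
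$$\mathrm{ave}\,A_h^2=(\mathrm{ave}\,A_h)^2+\sum_k(\mathrm{ave}\,w_{hk}A_h)^2 .$$
Since $\hat M_1=Q'\hat\Pi Q$, it follows that
$$\hat M=Q'\hat T_0Q+\sum_{k=1}^q(Q'\hat T_kQ)^2. \tag{7}$$
For SIMR, $\hat T_0=\rho\hat\Pi$ and $\hat T_k=W_k$. For SAVE, $\hat T_0=\hat\Pi QQ'\hat\Pi$ and $\hat T_k=W_k(I-\hat\Pi)$.

The eigenvalues and the vectors $Q\hat\gamma_j$ depend on $Q$ only through its column space. We may therefore take $\mathbf x=(u',v')'$, where $v\sim N(0,I_{p-d})$ is independent of $(u,y)$.

*Step 2: separating the signal.* Condition on all $(u_i,y_i)$. Let $\mathcal W_n\subset\mathbb R^n$ consist of the mean-zero vectors that are affine in $u_i$ within each slice. Write $\mathcal W_n=\mathcal A\oplus\mathcal B$, where $\mathcal A$ is spanned by the centered $u$-columns. Then $\mathcal B$ has dimension $\ell=q(d+1)$.

Let $\mathcal R$ be the orthogonal complement of $\mathcal W_n$ and the constant vector. It has an orthonormal basis with $n/H-d-1$ vectors supported in each slice. It is invariant under every $\hat T_k$, and on it $\hat T_0=0$ and $\hat T_k=W_k$ for $k\ge1$.

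In orthonormal coordinates for $\mathcal A\oplus\mathcal B\oplus\mathcal R$, the column space of $Q$ is that of
$$Y=\begin{pmatrix}I_d&0\\0&X_1\\0&X_2\end{pmatrix},$$
where $X_1$ and $X_2$ have independent standard normal entries. We use the standardized $u$-columns as the basis of $\mathcal A$ and take $Q=Y(Y'Y)^{-1/2}$. Then $r_j$ consists of the first $d$ coordinates of $\hat\gamma_j$.

Apply Lemma 1 to the rows of $X_2$, so that $V=X_2'X_2$. Since $\mathrm{tr}\,V^{-1}\to\kappa$, we have $X_1V^{-1}X_1'\to\kappa I_\ell$. Hence
$$\frac{\det(Y'Y)}{\det V}\to(1-c)^{-\ell},\qquad X_1(X_1'X_1+V)^{-1}X_1'\to cI_\ell. \tag{8}$$
The sample slice moments of $u$ converge by the law of large numbers and the continuity of $y$. We can thus choose the bases of $\mathcal W_n$ to converge, as slice-wise affine functions, to an orthonormal basis of $\mathcal W$. By (8), the compression of $QQ'$ to $\mathcal W_n$ tends to $P+cP^\perp$. The compression of each $\hat T_k$ then tends to $T_k$.

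*Step 3: linearization.* Take real $\lambda>q+\|\hat T_0\|$, noting that $\|\hat T_0\|$ is bounded. Since $\sum_{k\ge1}\hat T_k^2\le qI$, the matrix
$$\mathcal L=\begin{pmatrix}\lambda-\hat T_0&\hat T_1&\cdots&\hat T_q\\ \hat T_1&I&&\\ \vdots&&\ddots&\\ \hat T_q&&&I\end{pmatrix}$$
is positive definite. By (7), the Schur complement of $(I_H\otimes Q)'\mathcal L(I_H\otimes Q)$ onto block $0$ is $\lambda-\hat M$. In particular, the spectrum of $\hat M$ is uniformly bounded.

Let $L_{aa},L_{ab},L_{ba},L_{bb}$ be the blocks of $\mathcal L$ on $\mathbb R^H\otimes\mathcal A$ and $\mathbb R^H\otimes\mathcal B$. Put $Z=I_H\otimes X_1$ and $\Gamma=Z\mathcal N^{-1}Z'$. Compare
$$\mathcal Y=(I_H\otimes Y)'\mathcal L(I_H\otimes Y)=\begin{pmatrix}L_{aa}&L_{ab}Z\\Z'L_{ba}&Z'L_{bb}Z+\mathcal N\end{pmatrix}$$
with the matrix of fixed size
$$\Lambda=\begin{pmatrix}L_{aa}&L_{ab}\\L_{ba}&L_{bb}+\Gamma^{-1}\end{pmatrix}.$$
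Woodbury's identity gives $Z(\mathcal N+Z'L_{bb}Z)^{-1}Z'=(L_{bb}+\Gamma^{-1})^{-1}$. The two matrices therefore have the same Schur complement onto the $a$ block. Together with the determinant lemma, this gives
$$(\mathcal Y^{-1})_{aa}=(\Lambda^{-1})_{aa},\qquad \det\mathcal Y=\det\mathcal N\,\det\Gamma\,\det\Lambda. \tag{9}$$

The matrix $X_1$ is independent of $\mathcal N$, and the entries of $\Gamma$ have conditional variance $O_p(1/n)$. Lemma 1 thus gives $\Gamma\to\Omega^{-1}\otimes I_\ell$. In the limit of $\Lambda$, block $0$ is $\lambda-T_0+(1-c)\delta P^\perp$, and the other diagonal blocks are $P+g^{-1}P^\perp$. Its Schur complement onto block $0$ is exactly $K$.

We also have
$$\det\mathcal Y=\det(Y'Y)^H\det(\lambda-\hat M),\qquad \det\mathcal N=(\det V)^H\det(\lambda-M_0).$$
Equations (8) and (9) now yield, for all large real $\lambda$,
$$\int\frac{\nu_n(dt)}{\lambda-t}\to[K^{-1}]_u, \tag{10}$$
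$$f_n(\lambda):=\frac{\det(\lambda-\hat M)}{\det(\lambda-M_0)}\to\left\{\frac{(1-c)^q}{\delta(1-g)^q}\right\}^{\ell}\det K. \tag{11}$$

*Step 4: eigenvalues.* The product $\det\Gamma\det\Lambda$ is a polynomial in the entries of $\Gamma$ and of the four blocks $L_{aa},\dots,L_{bb}$. The determinant identity in (9) therefore extends to all complex $\lambda$ outside the spectrum of $M_0$. Block inversion gives
$$\|\Gamma\|\le C\,\|X_1V^{-1}X_1'\|\,\{1+\|(\lambda-M_0)^{-1}\|\}.$$

Every subsequence has a further subsequence along which the limits above hold almost surely, simultaneously for all large rational $\lambda$. Along it, Lemma 1 shows that $f_n$ is eventually analytic and uniformly bounded near each compact set disjoint from the bulk. Vitali's theorem extends (11) to locally uniform convergence off the bulk.

The factor in braces in (11) has no zeros or poles there. The function $\det K$ is rational in $\zeta$ and is not identically zero. Hurwitz's theorem now proves the assertions in (b) about convergence, and also shows that the zeros are real. Moreover,
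$$f_n'/f_n=\mathrm{tr}(\lambda-\hat M)^{-1}-\mathrm{tr}(\lambda-M_0)^{-1}$$
stays bounded for large $\lambda$. Thus (a) follows from Lemma 1.

For real $|\zeta|>\zeta_*$, the derivatives of $\lambda$, $\delta$ and $-g$ with respect to $\zeta$ are positive. Hence $dK/d\zeta>0$, and the multiplicity of a zero of $\det K$ equals the nullity of $K$. All eigenvalues of $K$ tend to $\pm\infty$ as $\zeta\to\pm\infty$. This gives the two counts in (b).

*Step 5: eigenvectors.* The measures $\nu_n$ have mass $I_d$ and uniformly bounded support, so (10) gives weak convergence.

To exclude atoms in the bulk, first note that $P^\perp+\sum_{k\ge1}T_kP^\perp T_k$ is positive definite. A null vector would be some $b'u$ with every $T_k(b'u)$ linear in $u$. But $T_k(b'u)$ has slope $w_{hk}b$ on slice $h$, which forces $b=0$.

For $\mathrm{Im}\,\lambda>0$ we have $\mathrm{Im}\,\zeta>0$, $\mathrm{Im}\,\delta\ge(1-c)\mathrm{Im}\,\zeta$ and $-\mathrm{Im}\,g=c\,\mathrm{Im}\,\zeta/|\zeta|^2$. Thus, on bounded sets, $\mathrm{Im}\,K\ge\epsilon(\mathrm{Im}\,\zeta)I$ for some $\epsilon>0$. It follows that
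$$\mathrm{Im}\,\lambda\;\|K^{-1}\|\le\frac{\mathrm{Im}\,\lambda}{\epsilon\,\mathrm{Im}\,\zeta}=\frac{c(1-c)}{\epsilon}\left(1-\frac{\zeta_*^2}{|\zeta|^2}\right).$$
The right side tends to zero as $\lambda$ approaches any point of the bulk, including its endpoints. So $\nu$ has no atom there. Covering a neighborhood of the bulk by finitely many closed intervals of small $\nu$-mass completes (c).

*Step 6: angles.* Put $V_1=X_1'X_1+V$. This Wishart matrix is independent of $Q$ and of the $(u_i,y_i)$. Write $\hat\gamma_j=(r_j',s_j')'$, choosing eigenvectors as functions of the matrix (7). Let $(\beta_u,\beta_v)$ be the coefficients of the estimated predictor on $(u,v)$.

Its component in $\mathcal B\oplus\mathcal R$ gives $\beta_v=\sqrt n\,V_1^{-1/2}s_j$. Given $s_j$, the squared length $|\beta_v|^2$ is distributed as $n|s_j|^2/\chi^2_{n-p}$. Hence
$$|\beta_v|^2=(1-|r_j|^2)/(1-c)+o_p(1).$$
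The $\mathcal A$-coordinates of the $v$-columns form a standard normal matrix independent of $\beta_v$. Their contribution is $O_p(1)$, compared with the scale $\sqrt n$, so $\beta_u=r_j+o_p(1)$. Computing $|\beta_u|^2/(|\beta_u|^2+|\beta_v|^2)$ proves (d). ∎

**Proof of Proposition 1:** By (7) and Step 2, the mean of $\nu$ is $[\mathcal T]_u$, where
$$\mathcal T=T_0+c\sum_{k\ge1}T_k^2+(1-c)\mathcal M,\qquad \mathcal M=\sum_{k\ge1}T_kPT_k.$$
For SIMR, $\sum_{k\ge1}T_k^2=qI-\Pi$ and $[\mathcal M]_u=M_2$. For SAVE, $\sum_{k\ge1}T_k^2=q\Pi^\perp$, $[\mathcal M]_u=M_{\rm SAVE}-M_1^2$ and $[T_0]_u=cM_1+(1-c)M_1^2$. In both cases $[\Pi]_u=M_1$. Substitution gives the result. ∎

**Proof of Theorem 2:** By (2) and the identity $\sum_{k\ge1}T_k^2=qI-\Pi$,
$$K=\delta\left\{\Pi^\perp-(1-c)P-\frac{\mathcal M}{1+\zeta}\right\}+\{(1-c)(1+\zeta)-\rho\}\Pi. \tag{12}$$
Let $\zeta<-\zeta_*$, so that $\delta<0$ and $1+\zeta<0$. Dropping nonnegative terms gives
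$$K/\delta\ \ge\ \Pi^\perp+\frac{|\zeta|}{|\zeta|+\kappa}\,\Pi-(1-c)P.$$
The right side is positive definite, because $|\zeta|/(|\zeta|+\kappa)>1/(1+\kappa)=1-c$. Thus $\det K$ has no zero below the bulk.

Under the additional condition, Proposition 1 and (1) show that the probability measure $b'\nu b$ has mean greater than $\lambda_+$ for every unit vector $b$. It therefore has positive mass above $\lambda_+$. ∎

**Proof of Theorem 3:** Note that $\rho_*=(1-c)(1+\zeta_*)$.

(a) Under independence, $P\Pi=0$ and $\mathcal M=I-P-\Pi$. By (12), the eigenvalues of $K$ are $c\delta$, $\delta\zeta/(1+\zeta)$ and $(1-c)(1+\zeta)-\rho$. The last has multiplicity $q$. It vanishes at some $\zeta>\zeta_*$ exactly when $\rho>\rho_*$, and the other two never vanish there.

(b) Choose $b$ with $\phi=\Pi(b'u)\ne0$. Since $\langle\phi,b'u\rangle=\|\phi\|^2$, we have $P\phi\ne0$. For $\rho=\rho_*$, (12) gives
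$$\langle\phi,K(\lambda_+)\phi\rangle\le-(1-c)\delta\|P\phi\|^2<0.$$
Theorem 1(b) then gives an upper outlier.

For $\rho<\rho_*$, the matrix $K(\lambda_+)$ is positive definite under independence. It depends continuously on the slice moments. It thus remains positive definite for $y=tu+\varepsilon$, with standard normal $\varepsilon$ and small $t\neq0$.

(c) If all $\mu_h$ vanish, then $\ker\Pi$ consists of the variables $b_{\tilde y}'u$. It contains the $u_j$ and is invariant under $P$ and every $T_k$. On it, for both methods, $T_0=0$ and $T_k$ is multiplication by $w_{\tilde yk}$. Hence $[K^{-1}]_u$ is the same for both methods and all $\alpha$.

The last assertion follows from (b), (c) and Theorem 2. ∎

**Proof of Theorem 4:** (a) By (2), $K=K_1-(1-c)\delta P$, where
$$K_1=\delta\left\{\Pi^\perp-\frac{\mathcal M}{1+\zeta}\right\}+\{(\delta+qg-c)\Pi-(1-c)\Pi P\Pi\}.$$
The first term acts on $\ker\Pi$ and the second on the range of $\Pi$.

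On $\ker\Pi$ we have $\mathcal M=F'F$, where $F\phi=\mathrm E\{(w_{\tilde y}\otimes u)\phi\}$. Here $FF'=\mathrm{ave}\,w_hw_h'\otimes C_h$. The map $F$ takes the components of $\Pi^\perp u$ to the columns of $A=\mathrm{ave}\,w_h\otimes C_h$. On the range of $\Pi$ we have $\Pi P\Pi=JJ'$, where $Jb=\Pi(b'u)$ and $J'J=M_1$. Inverting the two terms gives
$$\delta[K_1^{-1}]_u=I-M_1+A'\{(1+\zeta)I-FF'\}^{-1}A+\delta M_1(\delta I+R)^{-1}.$$

Now rotate the block diagonal matrix with blocks $(1+\zeta)I-C_h$ by the orthogonal matrix with rows $(1,w_h')/\sqrt H$. Its Schur complement onto the first block gives
$$A'\{(1+\zeta)I-FF'\}^{-1}A=m(\zeta). \tag{13}$$
Thus $\delta[K_1^{-1}]_u=I+\Psi$. Woodbury's identity gives
$$[K^{-1}]_u^{-1}=[K_1^{-1}]_u^{-1}-(1-c)\delta I,$$
which is the stated identity of rational functions. For $d=1$, its poles are the roots of $\Psi=\kappa$. Taking the residue in $\lambda$, with $d\lambda/d\zeta=c(1-c)(1-\zeta_*^2/\zeta^2)$, gives (4).

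(b) Let $\zeta>\zeta_*$. By convexity,
$$\frac1{1+\zeta-t}\le\frac{\zeta+t}{\zeta(1+\zeta)}\qquad\text{for }0\le t\le1.$$
Apply this to each $C_h$, average, and invert. Since $\mathrm{ave}\,C_h=I-M_1$, we obtain
$$m(\zeta)\le M_1(I-M_1)\{(1+\zeta)I-M_1\}^{-1}.$$
Since $cq\ge1$, we have $qg\ge1+1/\zeta$, and hence $R\ge(1-c)(1+1/\zeta)(I-M_1)$. Also $0<\delta\le(1-c)(1+1/\zeta)\zeta$. As $R$ is a function of $M_1$, it follows that
$$R(\delta I+R)^{-1}\ge(I-M_1)\{(1+\zeta)I-M_1\}^{-1}.$$
Therefore $\Psi\le0$.

Furthermore, $K_1>0$, because $FF'\le I$ and $\delta+qg>1$. Since
$$(1-c)\delta[K_1^{-1}]_u=(1-c)(I+\Psi)<I,$$
we conclude that $K>0$. There is no upper outlier, and Theorem 1(c) applies to the leading eigenvectors.

(c) Since $0\le C_h\le I$, we have $M_{\rm SAVE}\le\mathrm{ave}\,(I-C_h)=M_1$. By Proposition 1,
$$\int t\,\nu(dt)\le cqI-(cq-1)M_1. \tag{14}$$
Let $b$ be a leading unit eigenvector of $M_1$. By (1), the mean of $b'\nu b$ is less than $\lambda_-$, so $\nu$ has mass below the bulk. ∎

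**Proof of Corollary 1:** As $\lambda\to\infty$, we have $g=c+c^2(1-c)/\lambda+O(\lambda^{-2})$, and the $P^\perp$ block of $K$ is $(\lambda/c)I+O(1)$. Expand the Schur complement $1/[K^{-1}]_u$ and compare it with
$$\lambda-\mathrm{mean}(\nu)-\mathrm{Var}(\nu)/\lambda+O(\lambda^{-2}).$$
This gives
$$\mathrm{Var}(\nu)=c^2(1-c)\sum_{k\ge1}\|P^\perp T_ku\|^2+c\|P^\perp\mathcal Tu\|^2\le c^2q+c\|P^\perp\mathcal Tu\|^2 .$$
Note also that $M_1\to\mathrm{Var}\{\mathrm E(u\mid y)\}>0$ as $H\to\infty$.

For SIMR, $\mathcal Mu$ is the centered version of $(S_{\tilde y}-1)u$. Its norm is at most $\{\mathrm E(u^2-1)^4\,\mathrm Eu^4\}^{1/4}<4$. Thus
$$\mathrm{Var}(\nu)\le c^2q+c(\rho+5)^2\to0.$$
The mean exceeds $\lambda_+$ by at least $(\rho-c)M_1-3c\sqrt q$, which has a positive limit.

For SAVE, $\|T_0\|\le1$ and $\|\mathcal M\|\le1$. Thus
$$\mathrm{Var}(\nu)\le c^2q+c(cq+2)^2=o(c^2q^2).$$
By (1) and (14), the mean is eventually below $\lambda_-$ by at least a fixed positive multiple of $cq$.

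Chebyshev's inequality proves both assertions. ∎

**Proof of Corollary 2:** Here $\Psi=m$ and $C_h=S_h$. The equation follows from Theorems 2, 3(c) and 4(a).

By (13), $m(\zeta)=\int(\zeta-t)^{-1}\sigma(dt)$ for a finitely supported measure $\sigma$ on $[-1,a]$ of mass $M_2$. Suppose that $M_2>\kappa(\zeta_*+1)$. Then either $m$ has a pole in $[\zeta_*,\infty)$, or $m(\zeta_*)>\kappa$. In both cases a root exists, because $m\to0$ at infinity.

If $M_2\le\kappa(\zeta_*-a)$, then $m(\zeta)\le M_2/(\zeta-a)<\kappa$ for all $\zeta>\zeta_*$. Finally, for $H=2$ we have $FF'=1$ and $\zeta_*=1$, so $m(\zeta)=M_2/\zeta$. ∎

## References

Belinschi, S. T., Bercovici, H., Capitaine, M. (2021). On the outlying eigenvalues of a polynomial in large independent random matrices. *International Mathematics Research Notices*.

Benaych-Georges, F., Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics* 227.

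Brascamp, H. J., Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22.

Cook, R. D., Weisberg, S. (1991). Discussion of "Sliced inverse regression for dimension reduction". *Journal of the American Statistical Association* 86.

Damian, A., Lee, J. D., Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Defilippis, L., Dandi, Y., Mergny, P., Krzakala, F., Loureiro, B. (2025). Optimal spectral transitions in high-dimensional multi-index models. arXiv preprint.

Fan, Z., Sun, Y., Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Annals of Statistics* 49.

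Kovačević, F., Zhang, Y., Mondelli, M. (2025). Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. *Conference on Learning Theory*.

LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G., Tibshirani, R. J. (2024). Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science* 6.

Li, B., Wang, S. (2007). On directional regression for dimension reduction. *Journal of the American Statistical Association* 102.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86.

Li, Y., Zhu, L.-X. (2007). Asymptotics for sliced average variance estimation. *Annals of Statistics* 35.

Lin, Q., Zhao, Z., Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Annals of Statistics* 46.

Lu, Y. M., Li, G. (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Information and Inference* 9.

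Mondelli, M., Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics* 19.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Annals of Statistics* 8.

Wang, Q., Yao, J. (2017). Extreme eigenvalues of large-dimensional spiked Fisher matrices with application. *Annals of Statistics* 45.

Ye, Z., Yang, J. (2010). Sliced inverse moment regression using weighted chi-squared tests for dimension reduction. *Journal of Statistical Planning and Inference* 140. arXiv:0804.1143.
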